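# Phase Transitions in the Expressiveness of Sparse Chain Graphs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the independence models that chain graphs represent on $n$ observed variables when any number of further variables may be hidden. Models are grouped by their skeleton, the graph of pairs that no conditioning set separates. Suppose that the skeleton has $m=n^{1+\theta+o(1)}$ edges, where $n\log n\ll m\ll n^2$. For every $\theta$ outside an explicit sequence of critical values, we show that the average number of models per skeleton is $(\gamma(\theta)+o(1))^m$. We determine $\gamma$ for the Lauritzen-Wermuth-Frydenberg, Andersson-Madigan-Perlman and multivariate regression interpretations. Without hidden variables $\gamma$ equals one. With hidden variables it is a step function with infinitely many steps. The first and third interpretations have the same function as directed acyclic graphs, with jumps at $\theta=1/2,\,5/13,\,1/3,\,5/18,\,1/4,\dots$. The Andersson-Madigan-Perlman function jumps only at $1/2,\,1/3,\,1/4,\dots$ and is strictly larger at every non-critical $\theta>0$. We also count maximal ancestral graphs and their Markov equivalence classes, in the same range and to the same precision.

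*Keywords:* Chain graphs, hidden variables, maximal ancestral graphs, asymptotic enumeration, phase transitions, hypergraph containers.

## 1. Introduction

A chain graph (CG) can be read according to the Lauritzen-Wermuth-Frydenberg (LWF) interpretation [5, 8], the Andersson-Madigan-Perlman (AMP) interpretation [1] or the multivariate regression (MVR) interpretation [3]. Each extends directed acyclic graphs (DAGs). One way to measure what an extension gains is to count the independence models it represents.

Sonntag and Peña [18], building on [19], estimated these numbers by Markov chain Monte Carlo for up to 20 nodes. They found DAG models to be an exponentially shrinking fraction of CG models, and the AMP and MVR families to be of similar size with a sizeable overlap. For DAGs, Schmid and Sly [17] proved that the ratio of models to graphs converges. Jahn, Eberhardt and Schulman [6] showed that equivalence classes become much larger under sparsity or confounding.

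The comparison in [18] assumes that all variables are observed, and its uniform distribution is dominated by dense graphs. In applications some variables are usually hidden, and most pairs of variables can be separated. Graphical representations for hidden variables are known [12, 14, 15], but we know of no published asymptotic count of the resulting models by their number of edges.

In this article we obtain such a count for all three interpretations, when the skeleton has average degree $n^{\theta+o(1)}$. Under the growth conditions (1) below, and for non-critical $\theta$, Theorem 6 gives the number of models up to a factor $e^{o(m)}$, where $m$ is the number of edges. Hidden variables multiply the number of models by a constant per edge, and this constant changes abruptly at infinitely many values of $\theta$. On this scale LWF and MVR CGs gain nothing over DAGs with hidden variables. AMP CGs gain an exponential factor at every non-critical $\theta>0$.

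Section 2 sets up the counting problem and the method. Section 3 introduces graphical representatives and states the upper and lower bounds. Section 4 combines the bounds and compares the interpretations, and Section 5 concludes. The separation criteria and the proofs for Section 3 are in the Appendix.

## 2. The Counting Approach

Let $V=\{1,\dots,n\}$ and $N=\binom n2$, and let $\mathcal I$ be one of DAG, LWF, AMP and MVR. A *latent $\mathcal I$ model* is the set of separations among subsets of $V$ in some graph of type $\mathcal I$ on a finite superset of $V$. The nodes outside $V$ are *hidden*.

Every DAG is a CG of each interpretation, and a bidirected edge can be replaced by a hidden common parent [14]. Hence the latent DAG models and the latent MVR models coincide, and they belong to both of the other families.

Two nodes of $V$ are *inseparable* if no subset of the other nodes of $V$ separates them. The inseparable pairs form the *skeleton* of the model. Without hidden nodes this is the skeleton of the graph. We study the average number of models per skeleton,
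$$R_{\mathcal I}(n,m)=\frac{\#\{\text{latent }\mathcal I\text{ models whose skeleton has } m \text{ edges}\}}{\binom Nm}.$$
Throughout, $n\to\infty$ and $m=m(n)$ satisfies
$$\frac{m}{n\log n}\to\infty,\qquad \frac m{n^2}\to0,\qquad \frac{\log (m/n)}{\log n}\to\theta\in[0,1].\tag{1}$$

Our lower bounds come from random layered graphs. Layered structures also govern the number of partial orders [7], where Prömel, Steger and Taraz [13] found infinitely many phase transitions in the dense range.

For the upper bounds we encode models by graphs that avoid certain small patterns. We then cover these graphs by a small number of edge sets, called containers, as is done for sparse graphs with a forbidden subgraph [2, 16]. A set of vertices of a hypergraph is *independent* if it contains no hyperedge, and $\Delta_j$ denotes the largest number of hyperedges containing $j$ given vertices.

**Theorem 1** (Saxton and Thomason [16, Corollary 3.6]). *For all $r\ge2$ and $\varepsilon>0$ there is a $c$ with the following property. Let an $r$-uniform hypergraph have $M$ vertices and average degree $D>0$. Suppose that $0<\tau\le1/c$ and $\Delta_j\le\tau^{j-1}D/c$ for $2\le j\le r$. Then there is a family of at most $\exp(cM\tau\log(1/\tau))$ vertex sets, each containing at most a fraction $\varepsilon$ of the hyperedges, such that every independent set lies in one of them.*

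Some of our patterns are forbidden only when two specified nodes are separable. A similar asymmetry between edges and non-edges led to the container lemma of [10]. We deal with it by revealing a small part of the skeleton before the containers are chosen.

## 3. Representatives and Bounds for the CG Interpretations

One class of graphs serves for all the interpretations.

**Definition 1.** A *link graph* has two kinds of edges, arrows and symmetric *links*, and has no loops or directed cycles.

- It is *ancestral* if no link joins a node to one of its ancestors. Each pair then carries at most one edge.
- An *inducing path* is a path of at least two links in which every inner node is an ancestor of an end.
- The graph is *$m$-bounded* if at most $m$ pairs of nodes are adjacent or joined by an inducing path.

With links read as bidirected edges, the first two notions come from [14, 20]. For AMP CGs we read links differently at the nodes of a set $U\subseteq V$. The resulting model $I(\Gamma,U)$ is defined in the Appendix.

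**Theorem 2.** *Every latent AMP model equals $I(\Gamma,U)$ for some $U\subseteq V$ and some ancestral link graph $\Gamma$ on $V$. Adjacent nodes of $\Gamma$ are inseparable.*

**Theorem 3.** *Every latent LWF model whose skeleton has $m$ edges is determined by a partition of $V$ together with an $m$-bounded ancestral link graph on $V$.*

The next two theorems each have three cases. For a fixed integer $k\ge2$, put $\gamma=2-1/\kappa$, where
$$\text{(a) }\ \kappa=k-1,\qquad \text{(b) }\ \kappa=k-\tfrac12,\qquad \text{(c) }\ \kappa=k.$$

**Theorem 4.** *Assume (1). Each of the following families has at most $\binom Nm(\gamma+o(1))^m$ members:*

- *(a) the $m$-bounded ancestral link graphs on $V$, if $k\ge3$ and $\theta>5/(5k-2)$;*
- *(b) the $m$-bounded ancestral link graphs on $V$, if $\theta>1/k$;*
- *(c) the ancestral link graphs on $V$ with at most $m$ edges, if $\theta>1/k$.*

**Theorem 5.** *Assume (1). Each of the following is at least $(\gamma-o(1))^m$:*

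- *(a) $R_{\rm DAG}(n,m)$, if $k\ge3$ and $\theta<1/(k-1)$;*
- *(b) $R_{\rm DAG}(n,m)$, if $k=2$ or $\theta<5/(5k-2)$;*
- *(c) $R_{\rm AMP}(n,m)$, if $k=2$ or $\theta<1/(k-1)$.*

## 4. Results

Call $\theta$ *critical* if it equals $1/j$ for an integer $j\ge2$, or $5/(5j-2)$ for an integer $j\ge3$.

**Theorem 6.** *Assume (1) with $\theta$ non-critical. Then $\gamma_{\mathcal I}(\theta)=\lim R_{\mathcal I}(n,m)^{1/m}$ exists for each $\mathcal I$. If $\theta=0$, all four limits equal $2$. If $\theta>0$ and $k=\lfloor1/\theta\rfloor+1$, then*
$$\gamma_{\rm AMP}(\theta)=2-\frac1k$$
*and*
$$\gamma_{\rm DAG}(\theta)=\gamma_{\rm MVR}(\theta)=\gamma_{\rm LWF}(\theta)=
\begin{cases}2-\dfrac{2}{2k-1}&\text{if }k=2\text{ or }\theta<\dfrac5{5k-2},\\[2mm]
2-\dfrac1{k-1}&\text{otherwise.}\end{cases}$$

*Proof.* We have $R_{\rm DAG}=R_{\rm MVR}\le\min(R_{\rm LWF},R_{\rm AMP})$. The set in Theorem 2 and the partition in Theorem 3 can be chosen in at most $n^n=e^{o(m)}$ ways. So Theorem 4(c) bounds $R_{\rm AMP}$, and Theorem 4(a,b) bounds $R_{\rm LWF}$. For non-critical $\theta>0$, either $k=2$ or $1/k<\theta<1/(k-1)$, and Theorem 5 gives the matching lower bounds.

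For $\theta=0$, Theorem 5(a) applies for every $k\ge3$. In the other direction, choosing an order compatible with the arrows shows that there are at most $n!\sum_{i\le m}\binom{2N}i=\binom Nm(2+o(1))^m$ link graphs with at most $m$ edges. □

Table 1: The first steps of $\gamma_{\mathcal I}(\theta)$.

| Range of $\theta$ | Latent DAG, MVR, LWF | Latent AMP |
|---|---|---|
| $1/2<\theta\le1$ | 4/3 | 3/2 |
| $5/13<\theta<1/2$ | 3/2 | 5/3 |
| $1/3<\theta<5/13$ | 8/5 | 5/3 |
| $5/18<\theta<1/3$ | 5/3 | 7/4 |
| $1/4<\theta<5/18$ | 12/7 | 7/4 |
| $5/23<\theta<1/4$ | 7/4 | 9/5 |

The rest of this section keeps the assumptions of Theorem 6.

### 4.1. Models Representable without Hidden Variables

A CG on $V$ is determined by its skeleton and an ordered partition of $V$. Each skeleton therefore carries at most $n^n=e^{o(m)}$ CGs. Consequently only a fraction $(\gamma_{\mathcal I}(\theta)+o(1))^{-m}$ of the latent $\mathcal I$ models with $m$ skeleton edges can be represented by a CG on $V$, even with a free choice of interpretation.

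### 4.2. Maximal Ancestral Graphs and Their Equivalence Classes

Every latent DAG model is represented by a maximal ancestral graph (MAG) with the same skeleton. In a MAG the ends of an inducing path are adjacent, and no arrowhead meets an undirected edge [14]. Orienting its undirected edges by node label therefore turns a MAG with $m$ edges into an $m$-bounded ancestral link graph. The MAG can be recovered from this graph and the partition into undirected components.

By Theorems 4 and 6, the number of MAGs with $m$ edges and the number of their Markov equivalence classes are thus both
$$\binom Nm\bigl(\gamma_{\rm DAG}(\theta)+o(1)\bigr)^m .$$

### 4.3. Intersections between the Interpretations

The intersection of any two of the three latent CG families lies between the latent DAG and latent LWF families. It therefore has rate $\gamma_{\rm DAG}(\theta)$. The fraction of latent AMP models with $m$ skeleton edges that another interpretation can represent, with any number of hidden variables, is
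$$\left(\frac{\gamma_{\rm DAG}(\theta)}{\gamma_{\rm AMP}(\theta)}+o(1)\right)^m,$$
which is exponentially small when $\theta>0$. The similarity in size between the AMP and MVR families reported in [18] thus fails in this setting.

## 5. Conclusion

We have determined the exponential rate of the average number of latent models per skeleton for each CG interpretation, at all non-critical densities allowed by (1). As the degree grows, the graphs that attain the rate have fewer and fewer layers. Under the AMP interpretation a layer is lost in one step. Under the other interpretations it is lost in two, first the edges inside the top layer and then the layer itself.

At a critical value our bounds only place the rate between the two neighbouring steps. We have not treated $m=\Theta(n^2)$ or the factor $e^{o(m)}$. The results are averages over skeletons, and the number of models on a typical skeleton may be smaller.

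## Appendix A

### Notation

A *route* is a walk, in which nodes and edges may repeat. A path is *descending* if it uses only undirected edges and forward arrows. Ancestors are defined by arrows alone, and $an(X)$ consists of $X$ and its ancestors. A CG has no descending cycle that contains an arrow.

Each end of an edge has a *mark*. An arrow $u\to v$ has a *tail* at $u$ and a *head* at $v$. An undirected edge has the mark *line* at both ends. An inner occurrence of a node on a route is a *collider* if its two marks are two heads, or a head and a line. A route with ends outside $Z$ is *$Z$-open* if all its colliders are in $Z$ and all its other inner occurrences are outside $Z$. In an AMP CG, and in particular in a DAG, $X$ and $Y$ are separated given $Z$ iff no $Z$-open route joins them [9, 11].

Given a link graph $\Gamma$ and $U\subseteq V$, give each link the mark line at an end in $U$ and the mark head at an end outside $U$. The same criterion then defines the model $I(\Gamma,U)$.

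For LWF CGs we use the following result of Sadeghi [15, Section 6]. An *anterial graph* has undirected edges, arrows and bidirected edges. It has no descending cycle containing an arrow, and no descending path between the ends of a bidirected edge. A *section* of a route is a maximal undirected subroute, possibly a single node. It is a collider section if heads point into it from both sides. A route is *connecting* given $Z$ if every collider section meets $Z$ and no other section does. Every latent LWF model is the model of an anterial graph on $V$, where separation means that there is no connecting route.

### Proofs for Theorems in Section 3

**Proof of Theorem 2.** Let $G$ be an AMP CG that represents the model.

*Step 1: separating hidden parents from undirected edges.* This step is related to the error nodes of [12]. Suppose that $v\in V$ has both a hidden parent $h$ and an undirected edge. Add a hidden node $v'$, move all undirected edges at $v$ to $v'$, and add $v'\to v$. The result is a CG, since $v$ can be placed directly after its former component.

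An open route of the old graph gives one of the new graph if we replace each passage $a-v-b$ by $a-v'-b$ and every other edge $a-v$ by $a-v'\to v$. Conversely, in an open route of the new graph make the following replacements.

- Replace $v\leftarrow v'\to v$ by $v\leftarrow h\to v$.
- If $v\notin Z$, replace $a-v'-b$ by $a-v-b$, and $a-v'\to v$ by $a-v$.
- If $v\in Z$, replace them by $a-v\leftarrow h\to v-b$ and $a-v\leftarrow h\to v$.

The resulting route is open, so the model is unchanged. After repeating this, there is a set $U\subseteq V$ such that nodes of $U$ have no hidden parents and nodes of $V\setminus U$ have no undirected edges.

*Step 2: removing the hidden nodes.* Cut an open route at its observed nodes. Each piece has only hidden inner nodes and no colliders. It therefore consists of backward arrows, then undirected edges, then forward arrows, where any part may be empty. A piece with a tail at an end is a directed path. Any other piece has the mark line at an end in $U$ and the mark head at an end outside $U$.

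A piece from $v$ to $v$ is of the second kind and can be dropped from an open route. This is clear at an end of the route. Elsewhere, the two neighbouring marks at $v$ are both heads if $v\in Z$, and neither is a head if $v\notin Z$.

Let $\Gamma$ have an arrow for each possible piece of the first kind, and a link for each possible piece of the second kind with distinct ends. The model is then $I(\Gamma,U)$. A piece that starts with an undirected edge is descending, so

(∗) no node of $U$ has a link to one of its ancestors.

*Step 3: making the graph ancestral.* Call a link $uy$ *bad* if $u$ is an ancestor of $y$. By (∗), $y\notin U$. For every bad link make the following additions, and repeat until nothing changes.

1. Add $u\to y$.
2. For each edge between $u$ and a node $w\ne y$ with a head at $u$, add $w\to y$ if that edge is an arrow, and the link $wy$ otherwise.

The ancestor relation is unchanged. Property (∗) is preserved, because if $y$ is an ancestor of $w$ then so is $u$.

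The model is also unchanged. If an open route uses a new arrow of type 1, then $u\notin Z$. Replace the arrow by an old directed path from $u$ to $y$. If that path has an inner node in $Z$, follow it only to the first such node, return to $u$ and take the link. An edge of type 2 is replaced by the edge from $w$ to $u$, followed by the link $uy$ if $u\in Z$ and by $u\to y$ otherwise.

Now consider a shortest $Z$-open route between two given nodes, with as few bad links as possible, and suppose that it uses a bad link $uy$. If this occurrence of $u$ is not a collider, we can use $u\to y$ instead. If it is a collider, its other edge $wu$ has a head at $u$. For $w\ne y$, an edge of type 2 shortens the route. For $w=y$, the route traverses the link twice, and this piece can be dropped as in Step 2. Each case contradicts the choice of the route.

Thus all bad links can be deleted, which leaves an ancestral graph. Adjacent nodes are inseparable because a single edge is an open route. □

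**Proof of Theorem 3.** Take an anterial graph for the model. Orient its undirected edges from the smaller label to the larger, and call its bidirected edges links. This gives an ancestral link graph $\Gamma$. The anterial graph is determined by $\Gamma$ and the partition into undirected components. Adjacent nodes are inseparable, so it remains to show the same for the ends of an inducing path $x,v_1,\dots,v_s,y$ of $\Gamma$.

Fix $Z\subseteq V\setminus\{x,y\}$. For each $v_i$ choose a descending path to $x$ or $y$ in the anterial graph. If this path meets $Z$, insert at $v_i$ a detour along it to its first node in $Z$ and back. That node then lies in a collider section. All other sections of the detour are non-colliders and avoid $Z$.

Call the remaining $v_i$ *exits*. Let $a$ be the last exit whose path leads to $x$, or $x$ if there is none. Let $b$ be the first exit after $a$, or $y$ if there is none. Go from $x$ to $a$ backwards along the chosen path, continue to $b$ along the links and detours, and descend from $b$ to $y$. This route is connecting given $Z$. □

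The proof of Theorem 4 uses three link graphs, called *patterns*. Each pattern $P$ has a threshold $\theta_P$.

- $A_k$ is a directed path of length $k$ whose ends are joined by a link. Its threshold is $1/k$.
- $I_k$ consists of a path of links $x,v_1,v_2,y$ and directed paths of length $k-1$ from $v_1$ to $y$ and from $v_2$ to $x$. Its threshold is $1/k$.
- $J_k$, for $k\ge3$, consists of a path of links $x,v_1,\dots,v_5,y$ and five directed paths. Three *long* ones, of length $k-1$, lead from $v_1$ and $v_3$ to $y$ and from $v_5$ to $x$. Two *short* ones, of length $k-2$, lead from $v_2$ to $y$ and from $v_4$ to $x$. Its threshold is $5/(5k-2)$.

In $I_k$ and $J_k$ the path of links is the *spine* and the directed paths are the *chords*. Each chord has its own inner nodes. The spine is an inducing path.

Let $\mathcal P$ be $\{J_k\}$ in case (a), $\{A_k,I_k\}$ in case (b) and $\{A_k\}$ in case (c). We write $v(Q)$ and $e(Q)$ for the numbers of nodes and edges of a graph $Q$.

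**Lemma 7.** *Every subgraph $Q$ of a pattern $P$ with $e(Q)\ge1$ satisfies*
$$f(Q):=v(Q)-2-(1-\theta_P)(e(Q)-1)\ge0 .$$

*Proof.* This holds for forests, and deleting a node of degree at most one decreases $f$. So assume that $Q$ has minimum degree at least two. For $A_k$ this leaves only the whole cycle, where $f=0$.

For $I_k$ and $J_k$, the graph $Q$ consists of a set $B$ of at least three spine nodes, $a\le|B|-1$ links, and some whole chords, of lengths $\ell_i$. With $s=1/\theta_P$,
$$s f(Q)=s(|B|-a-1)+a-1-\sum_i(s-\ell_i).$$

For $I_k$ we have $s\ge2$ and $s-\ell_i=1$. If there are $c$ chords, then $sf(Q)\ge2|B|-3-(a+c)$. This is non-negative, since $a+c\le3$ when $|B|=3$ and $a+c\le5$ when $|B|=4$.

For $J_k$ we have $s=k-2/5\ge13/5$, and $s-\ell_i$ is $3/5$ for a long chord and $8/5$ for a short one. Let $c\le3$ count the long chords of $Q$, and let $a'$ count its links and short chords together. Then
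$$5s f(Q)\ge13|B|-18-(8a'+3c).$$
Regard the short chords of $J_k$ as single edges. With the links they form three internally disjoint paths from $v_2$ to $v_4$, namely $v_2v_3v_4$, $v_2v_1xv_4$ and $v_2yv_5v_4$. This graph has girth five. Each of its two 5-cycles contains both ends of at most one long chord. Also $a'+c\le3$ when $|B|=3$. These facts give the following bounds, which finish the proof.

| Size of $B$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Upper bound on $a'$ | 2 | 3 | 5 | 6 | 8 |
| Upper bound on $8a'+3c$ | 19 | 33 | 43 | 57 | 73 |
| $13\lvert B\rvert-18$ | 21 | 34 | 47 | 60 | 73 |

□

On a set of integer nodes, each pair $u<v$ has two *slots*, the arrow $u\to v$ and the link $uv$. A *template* is a set of slots. Consider maps from the nodes of a pattern to the nodes of a template that send arrows to arrows and links to links. Such a map is a *copy* if it is injective. It is a *fold* if it sends $x$ and $y$ to the same node. For $A_k$, every such map counts as a fold.

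**Lemma 8.** *A template on $K$ nodes with no fold of a member of $\mathcal P$ has at most $\gamma K(K+1)/2$ slots.*

*Proof.* By induction it suffices to find a node that lies in at most $\gamma K$ slots. Let $c(z,u)$ be the number of missing slots on the pair $zu$, with $c(u,u)=2$. Then $u$ lies in $2K-\sum_zc(z,u)$ slots. It is enough to find weights $\omega_u\ge0$, of total at most $\kappa$, such that
$$\sum_u\omega_u\,c(z,u)\ge1\quad\text{for every node }z.\tag{2}$$
Indeed, summing (2) over $z$ then gives a node $u$ with $\sum_zc(z,u)\ge K/\kappa$.

Call a set of nodes *full* if all its pairs have both slots. Unit weights on a maximal full set satisfy (2).

In case (c), a full set of $k+1$ nodes would contain $A_k$, so these weights suffice.

In case (a), a full set $u_1<\dots<u_k$ would admit a fold of $J_k$. Send $v_1,v_3,v_5$ to $u_1$, send $v_2,v_4$ to $u_2$, send $x,y$ to $u_k$, and let the chords follow $u_1\to\dots\to u_k$. So unit weights suffice again.

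In case (b), unit weights suffice unless there is a full set of $k$ nodes. Choose such a set $u_1<\dots<u_k$ with the largest sum. Give $u_1$ weight $1/2$ and the other $u_i$ weight one. Suppose that $z$ violates (2). Then $z$ differs from all the $u_i$, the set $\{z,u_2,\dots,u_k\}$ is full, and the pair $zu_1$ has a slot. By our choice, $z<u_1$.

If that slot is an arrow, then $z\to u_1\to\dots\to u_k$ and the link $zu_k$ form $A_k$. If it is a link, we obtain a fold of $I_k$ by sending the spine to $u_k,z,u_1,u_k$ and both chords through $u_2,\dots,u_k$. Both are excluded, so (2) holds. □

Let $\chi$ be a colouring of $V$ and $S$ a set of pairs. A copy of $I_k$ or $J_k$ is *forbidden* if the images of $x$ and $y$ have the same colour and do not form a pair in $S$. Every copy of $A_k$ is forbidden. The next lemma follows the supersaturation argument of [4].

**Lemma 9.** *For all $\eta>0$ and $L\in\mathbb N$ there is an $\varepsilon>0$ such that the following holds for large $n$. Suppose that $\chi$ uses at most $L$ colours, $|S|\le m$, and $C$ is a template on $V$ with at least $(\gamma+\eta)N$ slots. Then, for some $P\in\mathcal P$, more than $\varepsilon n^{v(P)}$ subsets of $C$ are edge sets of forbidden copies of $P$.*

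*Proof.* Fix $K$ with $\gamma K(K+1)/2<(\gamma+\eta/2)\binom K2$. By averaging, a fraction at least $\eta/4$ of the $K$-subsets of $V$ span at least $(\gamma+\eta/2)\binom K2$ slots of $C$. Hence some template $T$ on $\{1,\dots,K\}$ with at least this many slots is induced by at least $c_1n^K$ increasing $K$-tuples. Here and below $c_i>0$ depends only on $k,\eta,L$. By Lemma 8, $T$ has a fold of some $P\in\mathcal P$.

Put $t=L+v(P)$. Consider the $K\times t$ arrays of nodes in which every choice of one entry from each row gives one of these tuples. Applying Jensen's inequality once for each row shows that there are at least $c_1^{t^K}n^{tK}$ such arrays. Only $O(n^{tK-1})$ of them have a repeated entry.

In each remaining array, the fold lifts to a copy of $P$ by choosing distinct entries from the prescribed rows. For $I_k$ and $J_k$, the nodes $x$ and $y$ use the same row. Since $t>L$, they can be given the same colour.

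A given copy lies in $O(n^{tK-v(P)})$ arrays, so we obtain at least $c_2n^{v(P)}$ copies. At most $2mn^{v(P)-2}=o(n^{v(P)})$ of them send $xy$ into $S$. Finally, each edge set comes from at most $v(P)!$ copies. □

**Proof of Theorem 4.** At the cost of a factor $n!=e^{o(m)}$, we count only graphs $\Gamma$ whose arrows point from smaller to larger nodes. Let $E$ be the set of adjacent pairs of $\Gamma$, together in cases (a) and (b) with the pairs joined by inducing paths. Then $|E|\le m$.

Fix $\eta$ and $L$, and take $\varepsilon$ from Lemma 9. By averaging over colourings, there is an $L$-colouring $\chi$ for which the set $S$ of monochromatic pairs in $E$ has at most $m/L$ elements. For this $\chi$ and $S$, the graph $\Gamma$ has no forbidden copy of a member of $\mathcal P$. Indeed, $A_k$ is not ancestral, and a copy of $I_k$ or $J_k$ puts the image of $xy$ in $E$.

Now fix $\chi$ and $S$. For $P\in\mathcal P$, form the $e(P)$-uniform hypergraph whose vertices are the $2N$ slots and whose hyperedges are the edge sets of forbidden copies of $P$. If it has at most $\varepsilon n^{v(P)}$ hyperedges, use the set of all slots as the only container.

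Otherwise its average degree is $D=\Omega(n^{v(P)-2})$. Choose $\theta_P<\theta'<\theta$ and put $\tau=n^{\theta'-1}$. Any $j\ge2$ slots of a hyperedge form a copy of a subgraph $Q$ of $P$, and they lie in $O(n^{v(P)-v(Q)})$ hyperedges. Lemma 7 gives
$$\Delta_j/D=O\bigl(n^{-(1-\theta_P)(j-1)}\bigr)=o(\tau^{j-1}).$$
So Theorem 1 yields $\exp(O(n^{1+\theta'}\log n))=e^{o(m)}$ containers, each containing at most $\varepsilon n^{v(P)}$ hyperedges. These estimates are uniform in $\chi$ and $S$.

Intersect one container for each $P\in\mathcal P$. This gives $e^{o(m)}$ templates, one of which contains $\Gamma$. By Lemma 9, each has fewer than $(\gamma+\eta)N$ slots.

Write $j=|S|$. There are $L^n=e^{o(m)}$ colourings and at most $N^j/j!$ sets $S$. There are at most $3^j$ choices for the edges of $\Gamma$ on $S$. The other edges number at most $m-j$ and lie in the template. The number of graphs is therefore at most
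$$e^{o(m)}\sum_{j\le m/L}\frac{(3N)^j}{j!}\cdot\frac{((\gamma+\eta)N)^{m-j}}{(m-j)!}
\le e^{o(m)}\,\frac{N^m}{m!}\,(\gamma+\eta)^m\,(3eL)^{m/L}.$$
Since $m=o(N)$, we have $N^m/m!=e^{o(m)}\binom Nm$. Letting $\eta\to0$ and $L\to\infty$ completes the proof. □

**Proof of Theorem 5.** Put $p=m/N$ and $d=np=n^{\theta+o(1)}$, and fix a positive integer $g$.

*Step 1: the slots.* Set aside $k+g$ nodes as *probes* and $\lceil2\sqrt m\,\rceil=o(n)$ nodes as *padding*. Divide the other nodes into consecutive layers $V_1,\dots,V_k$, where $V_2,\dots,V_k$ have equal sizes up to rounding. Allow both slots between different layers, and allow links inside each of $V_2,\dots,V_k$. The top layer depends on the case.

- (a) $V_1$ is empty, and $U=\emptyset$.
- (b) $V_1$ is half as large as the other layers and has no slots inside it, and $U=\emptyset$.
- (c) $V_1$ is as large as the other layers, and $U=V_1$. It is divided into $g$ equal groups, and links are allowed between different groups.

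Let $\Sigma$ be the set of allowed slots. In case (b), the number of missing slots divided by $N$ tends to $(2+4(k-1))/(2k-1)^2=1/\kappa$. The other cases are similar. Thus $|\Sigma|/N\to\gamma_0$, where $\gamma_0=\gamma$ in cases (a) and (b), and $\gamma_0=\gamma-1/(gk^2)$ in case (c).

*Step 2: a random graph with few inducing paths.* Let $\Gamma_0$ be a uniformly random $m'$-subset of $\Sigma$, where $m'\le m$ is chosen below. Obtain $\Gamma_1$ by deleting every edge on a cycle of length at most $k$, ignoring directions. A pair with two edges counts as a cycle of length two. Directed paths have length at most $k-1$, so $\Gamma_1$ is ancestral.

Any $j$ given slots lie in $\Gamma_0$ with probability at most $(O(p))^j$. The expected number of deleted edges is therefore $O(d^k)=O(md^{k-1}/n)$. This is $O(mp)$ for $k=2$ and $mn^{-\Omega(1)}$ for $k\ge3$.

Consider an inducing path of $\Gamma_1$ that avoids $U$. Let it have $s$ inner nodes, of which $a$ lie in $V_1$. Since $\Gamma_1$ is ancestral, $s\ge2$. For $k=2$ there is no such path. Its inner nodes would have children and so lie in $V_1$, which has no inner links in case (b) and equals $U$ in case (c).

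Let $k\ge3$. In cases (a) and (c) we have $a=0$. In case (b) no two consecutive nodes lie in $V_1$, so $a\le3s/5$ unless $(s,a)=(3,2)$. In that exceptional case the middle node lies outside $V_1$ and reaches an end by a directed path of length at most $k-2$. With two of the links, this gives a cycle of length at most $k$, which is impossible. The hypotheses of the theorem therefore give, in every case,
$$d^{\,k-1+a/s}/n\le n^{-\delta}$$
for some fixed $\delta\in(0,1)$ and all large $n$.

Since $d/\log n\to\infty$, a union bound shows that with probability $1-o(1)$ every node has $O(d)$ parents in $\Gamma_0$. Condition on a set of arrows with this property. Each node then has $O(d^{k-1})$ ancestors in $V_1$ and $O(d^{k-2})$ in the other layers. The links form a uniformly random subset, of a fixed size at most $m$, of the $\Theta(n^2)$ link slots. For a given pair of ends, the expected number of inducing paths with parameters $s,a$ as above is thus at most
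$$\binom sa\,(O(p))^{s+1}\,\bigl(O(d^{k-1})\bigr)^a\bigl(O(d^{k-2})\bigr)^{s-a}\le O(p)\,\bigl(O(n^{-\delta})\bigr)^s.$$
Summing over $a$, $s$ and all pairs gives $O(mn^{-\delta})$.

As $p\ge1/n$, both expectations in this step are $O(mp^\delta)$ after decreasing $\delta$ if necessary. Set
$$b=\lceil mp^{\delta/2}\rceil+(k+g)n,\qquad m'=m-2b.$$
By (1), $b=o(m)$ and $b\log(N/b)=o(m)$. By Markov's inequality, with probability $1-o(1)$ at most $b$ edges are deleted, and at most $b$ pairs are joined in $\Gamma_1$ by an inducing path avoiding $U$. The number of such *good* graphs $\Gamma_0$ is
$$(1-o(1))\binom{|\Sigma|}{m'}=\binom Nm(\gamma_0+o(1))^m.\tag{3}$$

*Step 3: the model.* Extend $\Gamma_1$ to an ancestral graph $\Gamma$ by attaching the probes. For each layer $V_i$ disjoint from $U$, link a probe $z_i$ to all its nodes. In case (c), also give each group of $U$ its own probe as a common parent. Let $F$ be the set of these parent probes, with $F=\emptyset$ in the other cases.

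Replace each link by a hidden node, joined by an undirected edge to an end in $U$ and by an arrow to an end outside $U$. This gives a DAG in cases (a) and (b), and an AMP CG in case (c). By Step 2 of the proof of Theorem 2, its latent model is $I(\Gamma,U)$.

We will use the following observation twice. Let $A$ be closed under taking parents, and let it contain $F$, $Z$ and the ends of a $Z$-open route. Then the route stays in $A\cup U$. Indeed, a node outside $A\cup U$ is a non-collider without line marks, so the route contains an arrow out of it. The child is also outside $A\cup U$ and must be left by another arrow. This could never terminate.

*Claim 1. Non-adjacent nodes $x,y\notin F$ are separable unless they are joined by an inducing path avoiding $U$ and both have parents.*

Take $A=an(\{x,y\})\cup U\cup F$ and $Z=A\setminus\{x,y\}$, and consider a shortest $Z$-open route from $x$ to $y$. By the observation, its inner nodes $v_1,\dots,v_s$ lie in $Z$ and are colliders. None is in $F$, since these nodes have only tails. None is in $U$, since a collider in $U$ needs an arrow from $F$.

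So all the $v_i$ lie in $an(\{x,y\})\setminus U$ and carry only heads. As $\Gamma$ is ancestral, $v_1$ is an ancestor of $y$ but not of $x$, and $v_s$ is an ancestor of $x$ but not of $y$. In particular $x$ and $y$ have parents and lie outside $U$. The first edge is not $x\to v_1$, as that would make $v_s$ an ancestor of $y$. Likewise the last edge is a link. The route therefore contains an inducing path avoiding $U$, which proves the claim.

*Claim 2. Every $q\in F$ is separable from every $y\in V_2\cup\dots\cup V_k$.*

Let $U_q$ be the group of children of $q$. Take $A=an(y)\cup(U\setminus U_q)\cup F$ and $Z=A\setminus\{q,y\}$, and consider a shortest $Z$-open route from $q$ to $y$. It stays in $A\cup U$. It avoids $F\setminus\{q\}$ and $U\setminus U_q$, for the same reasons as in Claim 1.

Let $v$ precede $y$ on the route. The parents of $y$ are in $Z$, so $vy$ is a link. Hence $v\notin an(y)$, which forces $v\in U_q\setminus A$. Thus $v$ is a non-collider, and the preceding edge $wv$ has no head at $v$. That edge is not $v\to w$, because $w$ would then be outside $A\cup U$. So it is a link.

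There are no links inside $U_q$, so $w$ is an ancestor of $y$ in one of the layers $V_2,\dots,V_k$. The links $wv$ and $vy$ and a directed path from $w$ to $y$ form a cycle of length at most $k$ in $\Gamma_1$. This contradiction proves the claim.

*Step 4: counting distinct models.* No probe is an inner node of an inducing path. For a good $\Gamma_0$, Claim 1 shows that the skeleton of the model consists of the adjacent pairs of $\Gamma_1$, at most $b$ further pairs of layer nodes, and at most $b$ pairs that involve a probe. It thus has at most $m$ edges. Place a DAG on the padding nodes, disconnected from the rest, to bring this number to exactly $m$.

Given the model and the further pairs, we know the adjacencies of $\Gamma_1$. Edges inside a layer are links. Consider an edge between $u\in V_i$ and $y\in V_j$ with $i<j$, and let $q$ be the probe attached to $u$. Some set $Z$ separates $q$ from $y$. This follows from Claim 2 if $q\in F$, and otherwise from Claim 1, since $q$ has no parents.

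For any such $Z$, the route $q,u,y$ is not open. Hence $u\in Z$ if $uy$ is an arrow, and $u\notin Z$ if it is a link. The model therefore determines the type of each edge.

Finally, $\Gamma_0$ is determined by $\Gamma_1$ and at most $b$ deleted slots. Each model thus arises from at most $\bigl(\sum_{i\le b}\binom{2N}i\bigr)^2=e^{o(m)}$ good graphs. The theorem follows from (3), after letting $g\to\infty$ in case (c). □

### An Example Illustrating the Thresholds

Take $k=3$ and average degree $d$. A node in the bottom layer has about $d^2$ ancestors in the top layer and about $d$ in the middle layer. Relative to $m$, the expected number of inducing paths gains a factor $d^3/n$ for each top node on the path and $d^2/n$ for each middle node.

Paths through two consecutive top nodes become too numerous at $\theta=1/3$. They are avoided by leaving out the links inside the top layer, which lowers the rate from $5/3$ to $8/5$. Paths of type top–middle–top contain a triangle and can be removed at negligible cost. The next alternating path has five inner nodes and relative count $d^{13}/n^5$. It is the spine of $J_3$, and at $\theta=5/13$ it lowers the rate to $3/2$.

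In the AMP construction, conditioning on the top layer and its parents blocks all these paths. The rate $5/3$ therefore persists up to $\theta=1/2$.
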